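\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\D}{\mathcal{D}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Separation of Estimation and Control in Decentralized Stochastic Control with General Spaces: An Exact Criterion on the Information Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1971 Witsenhausen conjectured that agents who share data with a delay can replace the shared past by the predictor of the state. This is true for one-step delayed sharing and for periodic sharing, and false for two-step delayed sharing. We determine when it is true for information patterns in general. Given any pattern fixed in advance, a combinatorial closure operation assigns a time to each decision. For every standard Borel model with nonnegative additive costs, all decisions can simultaneously replace the data before their assigned times by the predictor, without loss. No domination, continuity or compactness is needed. Conversely, if the agents recall their own first measurements, then no decision can use a later time without loss in some finite model. For agents with perfect recall and local sensors, whose measurements take at least one step to travel and never arrive before the corresponding actions, Witsenhausen's separation holds for all models if and only if the common past advances only by jumping to the present. For periodic patterns with bounded delays we prove a dichotomy. Either the predictor and a bounded window of data always suffice, or there is one finite model with optimal average cost $0$ in which every such policy, whatever its window, has average cost $1$.
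\end{abstract}

\section{Problem Description}\label{sec:problem}

A team of $N$ agents controls a plant with state space $\mathbb{X}$. Agent $i$ has measurement space $\mathbb{Y}^i$ and action space $\mathbb{U}^i$. All spaces are standard Borel. We write $\by_t=(y^1_t,\dots,y^N_t)$ and $\bu_t=(u^1_t,\dots,u^N_t)$. For $t\in\mathbb{Z}_+$, conditionally on everything generated earlier,
\[
x_0\sim\mu,\qquad \by_t\sim Q(\cdot\,|x_t),\qquad x_{t+1}\sim\tau(\cdot\,|x_t,\bu_t),
\]
where $Q$ and $\tau$ are Borel kernels. The team minimizes
\begin{equation}\label{eq:cost}
J(\gamma)=\sum_{t=0}^\infty E^\gamma[c_t(x_t,\bu_t)],
\end{equation}
where each $c_t$ is Borel with values in $[0,\infty]$. This covers finite horizon and discounted problems. The spaces, $\mu$, $Q$, $\tau$ and the costs form a \emph{model}. A \emph{finite discounted model} has finite spaces, measurements that are functions of the state, and $c_t=\beta^tc$ with $c$ real valued and $\beta\in(0,1)$.

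We call a pair $a=(i,t)$ a \emph{decision maker} (DM), and write $t(a)=t$, $y_a=y^i_t$ and $u_a=u^i_t$. The set $\D$ of all DMs thus indexes both the measurements and the actions. Its subsets $\D_{<s}$, $\D_{\le s}$ and $\D_{\ge s}$ are defined by restricting the time.

An \emph{information pattern} assigns to each DM $a$ a set $M_a\subseteq\D_{\le t(a)}$ of observed measurements and a set $A_a\subseteq\D_{<t(a)}$ of observed actions. These sets are deterministic and otherwise arbitrary. A \emph{policy} $\gamma$ is a family of Borel rules
\[
u_a=\gamma_a(I_a),\qquad I_a=(y_{M_a},u_{A_a}).
\]
We say that $a$ \emph{misses} the measurement $p$ if $p\notin M_a$.

Let $H_s=(\by_{[0,s-1]},\bu_{[0,s-1]})$. The \emph{predictor} $Z_s=P(x_s\in\cdot\,|H_s)$ is computed by the Bayes recursion
\begin{equation}\label{eq:filter}
Z_0=\mu,\qquad Z_{s+1}=F(Z_s,\by_s,\bu_s).
\end{equation}
Here $F$ is a Borel map that depends neither on the policy nor on the costs \cite[Chapter 10]{BS}. Let $I_a^{\ge s}$ denote the part of $I_a$ with time index at least $s$.

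\begin{definition}\label{def:sep}
Suppose that $a$ observes $H_s$, that is, $\D_{<s}\subseteq M_a\cap A_a$. A policy is \emph{separated at $(a,s)$} if
\[
\gamma_a(I_a)=\varphi(Z_s,I_a^{\ge s})
\]
for some Borel map $\varphi$.
\end{definition}

By \eqref{eq:filter}, separation at $(a,s)$ implies separation at $(a,s')$ for $s'\le s$. Our problem is to find, from the pattern alone, the largest $s$ for which separation at $(a,s)$ entails no loss in any model.

\subsection{Various information structures}

Three patterns serve as reference points. In each, the agents also observe their own current measurements and recall their own data.
\begin{itemize}
\item[(i)] \emph{One-step delayed sharing}: at time $t$ every agent observes $H_t$.
\item[(ii)] \emph{$K$-step periodic sharing}: at times $qK\le t<(q+1)K$ every agent observes $H_{qK}$.
\item[(iii)] \emph{$n$-step delayed sharing}: at time $t\ge n$ every agent observes $H_{t-n+1}$.
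\end{itemize}
General patterns also allow unequal or time-varying delays, sharing among subsets of agents, instantaneous links, forgetting, and actions that arrive before the measurements on which they were based.

\section{Literature Review and Contributions}

\subsection{Literature review}

Witsenhausen \cite{Wit71} formulated the separation problem for general information patterns. He conjectured that under $n$-step delayed sharing the shared data can be replaced by $Z_{t-n+1}$. Varaiya and Walrand \cite{VW} proved this for $n=1$ and gave a counterexample for $n=2$; see also \cite{Yos,YK,Kur}. Ooi, Verbout, Ludwig and Wornell \cite{Ooi} proved separation under periodic sharing, and Y\"uksel \cite{Yuk09} studied the resulting controlled Markov chain.

Our starting point is the paper of Mrani-Zentar and Y\"uksel \cite{MZY}. They extend separation for patterns (i) and (ii) to standard Borel spaces and infinite horizons, for dominated measurement channels and, in case (ii), finite action spaces. Under continuity conditions they go on to study the Markov decision process whose state is the predictor. Their existence and approximation results rest on this choice of state. It is therefore natural to ask for which patterns such a theory can even begin.

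The common information approach of Nayyar, Mahajan and Teneketzis \cite{NMT11,NMT13} gives dynamic programs for many more patterns; see \cite{Saldi} for static teams with general spaces and \cite{CGD} for recent work on delayed sharing. Its information states depend in general on the decision rules used earlier, so the estimator cannot be designed apart from the controller. Liu, You and Zhang \cite{LYZ} relate policy independence of these information states to strictly quasi-classical patterns. Our question is complementary: the predictor is always policy independent, and what is at issue is its sufficiency.

A related line of work seeks graphical tests for deleting an observation from a decision rule \cite{KM,MT}. For influence diagrams a complete test is known under a recall condition called solubility \cite{MCE}. Without that condition, Carey, Lee and Evans \cite{CLE} give partial results. Decentralized problems are typically not soluble. Our setting differs from theirs in that the plant has no prescribed sparsity and the data are compressed rather than deleted. We know of no earlier necessary and sufficient condition for separation over general patterns.

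The proofs borrow several ideas. Sufficiency combines conditioning on common information \cite{NMT13} with Blackwell's argument for discarding irrelevant information \cite{Bla}, which is also used in \cite{MZY}. Our closure operation is similar in spirit to reachability in the relevance graphs of \cite{KM}. Necessity starts, as in \cite{VW}, from two histories with the same predictor that call for different rules. We propagate the difference along a chain of indistinguishable situations, as in the coordinated attack problem and the electronic mail game \cite{HM,Rub}. The main new difficulty is to do this along arbitrary signaling paths while leaving no trace in the actions that are observed.

\subsection{Main contributions}

\begin{itemize}
\item[(1)] \textbf{An exact criterion.} We define a time $\sigma(a)$ from the pattern. In every model, each policy is matched or improved by one that is separated at $(a,\sigma(a))$ for all $a$. If the agents recall their first measurements, none of these times can be increased (Theorem \ref{thm:main}). The first statement contains the known separation theorems for patterns (i) and (ii) under the criterion \eqref{eq:cost}, and removes the regularity conditions used for them in \cite{MZY}.

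\item[(2)] \textbf{Witsenhausen's question.} For networks with local sensors (Assumption \ref{as:local}), the common past can be replaced by the predictor in all models if and only if it advances only by jumping to the present (Theorem \ref{thm:wit}). Among such networks, the mechanism behind patterns (i) and (ii) is the only one that gives separation.

\item[(3)] \textbf{A dichotomy.} For periodic patterns with bounded delays, either separation holds with a bounded lag, or it fails at every lag in a single finite model, with the largest possible loss in average cost. In the second case, no estimator that is independent of the costs can restore separation with sublinear memory (Theorem \ref{thm:dich}).
\end{itemize}

These results concern what holds for all models. A particular model may admit separation under further patterns.

\subsection{Notation and preliminaries}

For $G\subseteq\D$ we write $y_G=(y_p)_{p\in G}$, and similarly for other arrays. The symbol $\oplus$ is addition modulo $2$. Spaces of probability measures carry their usual standard Borel structure. We need two standard facts.

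\begin{lemma}\label{lem:filter}
Let $s\le T$ and $\D_{<s}\subseteq G\subseteq\D_{\le T}$. There is a Borel kernel $\rho$ with the following property. Suppose that, for each $t<T$, the action $\bu_t$ is a Borel function of $y_{G\cap\D_{\le t}}$. Then the conditional law of $(x_{[s,T]},\by_{[s,T]})$ given $y_G$ is
\[
\rho\big(\cdot\,\big|\,Z_s,\;y_{G\cap\D_{\ge s}},\;\bu_{[s,T-1]}\big).
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $\rho_t$ be the conditional law of $(x_{[s,t]},\by_{[s,t]})$ given $y_{G\cap\D_{\le t}}$. We obtain $\rho_s$ by conditioning $Z_s(dx)Q(d\by|x)$ on the coordinates in $G$. For $t<T$, the action $\bu_t$ is determined by the conditioning variables. Hence $\rho_{t+1}$ is obtained by extending $\rho_t$ with $\tau(\cdot|x_t,\bu_t)$ and $Q$, and conditioning on the new coordinates in $G$. By \cite[Proposition 7.27]{BS}, conditional laws can be chosen jointly Borel in the measure and the conditioning value. \qed

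\begin{lemma}[Blackwell \cite{Bla}]\label{lem:bla}
Let $S$ and $\xi$ be random elements of standard Borel spaces, and let $V$ be Borel with values in $[0,\infty]$. There is a Borel map $\psi$ such that $E[V(S,\psi(S))]\le E[V(S,\xi)]$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\nu(d\xi|S)$ be a regular conditional law, and consider the Borel set
\[
\Big\{(S,\xi):V(S,\xi)\le\int V(S,\xi')\,\nu(d\xi'|S)\Big\}.
\]
Its section at every $S$ has positive $\nu(\cdot|S)$ measure. A Borel set with this property contains the graph of a Borel map \cite[Theorem 2]{BRN}. \qed

\section{An Exact Criterion for Separation}

\subsection{The criterion}

A measurement can reach a DM directly or through observed actions. Define, recursively in time,
\[
R_a=M_a\cup\bigcup_{b\in A_a}R_b .
\]
Under any policy, $u_a$ is a Borel function of $y_{R_a}$.

\begin{definition}\label{def:closed}
A set $G\subseteq\D$ of measurements is \emph{closed} if every DM $b$ satisfies
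\[
G\subseteq M_b\qquad\text{or}\qquad R_b\subseteq G .
\]
\end{definition}

The set $\D$ is closed, and intersections of closed sets are closed. So there is a smallest closed set $G_s$ containing $\D_{<s}$. Put
\[
B_s=\{b:G_s\not\subseteq M_b\},\qquad E_s=\D_{<s}\cup B_s\cup\bigcup_{b\in B_s}A_b .
\]
Thus $E_s$ consists of the DMs who act before $s$, those who miss part of $G_s$, and those whose actions the latter observe. The sets $G_s$, $B_s$ and $E_s$ increase with $s$, and they are empty for $s=0$.

\begin{definition}
The \emph{separation time} of $a$ is
\[
\sigma(a)=\max\{s:E_s\subseteq A_a\}.
\]
\end{definition}

Since $a\notin A_a$, the inclusion $E_s\subseteq A_a$ gives $a\notin E_s$. Hence $s\le t(a)$ and $G_s\subseteq M_a$. In particular, $a$ observes $H_{\sigma(a)}$.

\begin{theorem}\label{thm:main}
Fix an information pattern.
\begin{itemize}
\item[(i)] For every model and every policy $\gamma$, there is a policy $\gamma^*$ that is separated at $(a,\sigma(a))$ for every DM $a$ and satisfies $J(\gamma^*)\le J(\gamma)$.
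\item[(ii)] Let $a$ observe $H_s$, where $s>\sigma(a)$. Suppose that every DM in $\D_{\ge s}$ observes at least one measurement in $\D_{<s}$. Then, for any $\beta\in(0,1)$, there is a finite discounted model in which some policy has cost $0$, while the infimum of the cost over policies separated at $(a,s)$ is positive.
\end{itemize}
\end{theorem}

The hypothesis in (ii) holds for all $s\ge1$ if every agent always recalls its own first measurement. In (ii) only one DM is restricted, whereas in (i) all are restricted at once. By (i), a separated optimal policy exists whenever an optimal policy exists.

\subsection{Sufficiency}

The DMs outside $E_s$ all know $y_{G_s}$. We let them pretend that it took another value, chosen according to the predictor and finitely many recent data. Possible values of $y_{G_s}$ thus serve as the actions of a coordinator, and no topology on a space of decision rules is needed.

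\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}(i).}

\step{Step 1: Policies as maps of the measurements.}
Let $y$ be the array of all measurements. Substituting the rules of a policy into one another gives $u_a=g_a(y)$, where $g_a$ depends only on $y_{R_a}$. The cost depends only on the family $g$, and we write $J(g)$.

Put $A_a^\circ=\emptyset$ if $R_a=M_a$, and $A^\circ_a=A_a$ otherwise. A family $g$ comes from a policy if and only if each $g_a$ is a Borel function of $(y_{M_a},g_{A^\circ_a})$. We use three facts:
\begin{equation}\label{eq:facts}
R_b\subseteq G_s\ \text{ and }\ A_b^\circ\subseteq E_s\quad\text{for }b\in E_s,
\qquad G_s\subseteq M_a\quad\text{for }a\notin E_s .
\end{equation}
The first is clear on $\D_{<s}$. It holds on $B_s$ because $G_s$ is closed, and it passes from a DM to those whose actions it observes. The second is clear on $\D_{<s}\cup B_s$. Any other $b\in E_s$ satisfies $G_s\subseteq M_b\subseteq R_b\subseteq G_s$, so that $A^\circ_b=\emptyset$. The third holds because $B_s\subseteq E_s$.

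Suppose that $E_s$ is finite. Then $G_s$ is finite by the third fact. Define
\[
S_s=\big(Z_s,\;y_{G_s\cap\D_{\ge s}},\;u_{E_s\cap\D_{\ge s}}\big).
\]
For a given family $g$, the first fact shows that $S_s$ is a Borel function of $y_{G_s}$. This function depends only on the maps $g_b$ with $b\in E_s$. Consider the property
\begin{quote}
$(P_s)$\quad For every $a\notin E_s$, the map $g_a$ is a Borel function of $\big(S_s,\;y_{M_a\setminus G_s},\;g_{A^\circ_a\setminus E_s}\big)$.
\end{quote}
Property $(P_0)$ says that $g$ comes from a policy.

Let $s\ge1$, let $E_s$ be finite, and let $g$ satisfy $(P_0),\dots,(P_{s-1})$. In Steps 2--4 we construct a family $g'$ that satisfies $(P_0),\dots,(P_s)$, agrees with $g$ on $E_s$, and has $J(g')\le J(g)$.

\step{Step 2: Substituting a history.}
Write $\xi=y_{G_s}$, and let $\Xi$ be its range space. For a Borel map $\chi:\Xi\to\Xi$, let $y^\chi$ be $y$ with $\xi$ replaced by $\chi(\xi)$. Define
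\[
g^\chi_a(y)=g_a(y)\quad(a\in E_s),\qquad g^\chi_a(y)=g_a(y^\chi)\quad(a\notin E_s).
\]
Let $a\notin E_s$. By $(P_0)$, $g_a(y^\chi)$ is a function of $y^\chi_{M_a}$ and of the values $g_b(y^\chi)$ with $b\in A^\circ_a$. For $b\in E_s$ this value is a function of $\chi(\xi)$. For $b\notin E_s$ it equals $g_b^\chi(y)$. Therefore
\begin{equation}\label{eq:form}
g_a^\chi\text{ is a Borel function of }\big(\chi(\xi),\;y_{M_a\setminus G_s},\;g^\chi_{A^\circ_a\setminus E_s}\big).
\end{equation}
Such a DM observes $\xi$. For $b\in E_s$, neither $g_b$ nor $g_{A^\circ_b}$ has changed, by \eqref{eq:facts}. So $g^\chi$ satisfies $(P_0)$.

\step{Step 3: Choosing the substitution.}
Let $T$ be the larger of $s$ and the last time occurring in $G_s$. Every DM acting before $T$ belongs to $E_s$: either it acts before $s$, or it misses a measurement in $G_s$ taken at time $T$. Hence the law of $\xi$ and the expected cost before time $s$ do not depend on $\chi$. By Lemma \ref{lem:filter}, the conditional law of $W=(x_{[s,T]},\by_{[s,T]})$ given $\xi$ is a Borel function of $S_s$, which we denote by $\rho(\cdot|S_s)$.

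For a value $S$ of $S_s$ and for $\xi'\in\Xi$, consider the following experiment. Draw $W$ from $\rho(\cdot|S)$, and continue the system after time $T$ using $\tau$ and $Q$. The DMs in $E_s\cap\D_{\ge s}$ play the actions listed in $S$. Each $a\notin E_s$ plays $g_a(\xi',y_{R_a\setminus G_s})$. Apart from the parameter $\xi'$, this involves no measurement taken before $s$. Let $V(S,\xi')$ be the expected sum of the costs from time $s$ on. Then $V$ is Borel, and the Markov property gives
\[
E^{g^\chi}\Big[\sum_{t\ge s}c_t(x_t,\bu_t)\Big]=E\big[V(S_s,\chi(\xi))\big].
\]
The identity map $\chi$ gives $g$. Take $\psi$ from Lemma \ref{lem:bla}, and put $g'=g^\chi$ with $\chi=\psi\circ S_s$. Then $J(g')\le J(g)$, and $g'$ satisfies $(P_s)$ by \eqref{eq:form}.

\step{Step 4: The earlier properties persist.}
Let $r<s$. The function $S_r$ is unchanged. For $a\in E_s\setminus E_r$, the maps $g_a$ and $g_{A^\circ_a}$ are also unchanged, so $(P_r)$ still holds at $a$.

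By $(P_r)$, \eqref{eq:facts} and induction on time, each $g_b$ with $b\in E_s\setminus E_r$ is a Borel function of $(S_r,y_{G_s\setminus G_r})$. This pair therefore determines all measurements in $G_s\cap\D_{\ge r}$ and all actions in $E_s\cap\D_{\ge r}$. By \eqref{eq:filter} it determines $Z_s$, and hence $S_s$, in a Borel way. For $a\notin E_s$ we have $G_s\subseteq M_a$, so $(P_s)$ at $a$ implies $(P_r)$ at $a$.

\step{Step 5: Passing to the limit.}
Start from the family of $\gamma$, and apply the construction for $s=1,2,\dots$ as long as $E_s$ is finite. If this process stops, call the last family $g^*$. Otherwise each $g_a$ is unchanged at all steps $s>t(a)$, and we let $g^*_a$ be its final value. Every finite partial sum of $J(g^*)$ is then a partial sum for one of the constructed families. In both cases $J(g^*)\le J(\gamma)$.

For each $a$, the identity in $(P_s)$ involves finitely many maps. So $g^*$ satisfies $(P_s)$ whenever $E_s$ is finite. Now fix $a$ and take $s=\sigma(a)$. Since $E_s\subseteq A_a$ and $G_s\subseteq M_a$, all arguments in $(P_s)$ can be read from $(Z_s,I_a^{\ge s})$. Use the function in $(P_s)$ as the rule $\gamma_a^*$. By induction on time, these rules generate $g^*$. \qed

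\subsection{Necessity}

We first describe the closure in layers. Put
\[
\Gamma(G)=G\cup\bigcup\{R_b:G\not\subseteq M_b\}.
\]
For fixed $s$, let $G^{-1}=\emptyset$, $G^0=\D_{<s}$ and $G^{k+1}=\Gamma(G^k)$ for $k\ge0$. The union of these sets is closed and lies in every closed set containing $\D_{<s}$. It therefore equals $G_s$. Write $\Lambda_k=G^k\setminus G^{k-1}$.

\begin{definition}
A \emph{chain} is a finite or infinite sequence of distinct measurements $p_0,p_1,\dots$, together with a path of DMs $L_k=(b_0,\dots,b_l)$ for each $k\ge1$. The last member of $L_k$ is denoted by $r_k$. We require:
\begin{itemize}
\item[(C1)] $p_k\in M_{b_0}$ and $b_{j-1}\in A_{b_j}$ for $1\le j\le l$. If $l\ge1$, then $r_k$ misses $p_k$.
\item[(C2)] $r_k$ misses $p_{k-1}$.
\item[(C3)] Every $b\in L_k$ has $p_j\in M_b$ for $j\le k-2$, and $p_j\notin R_b$ for $j>k$.
\end{itemize}
Level $k$ is \emph{direct} if $l=0$ and \emph{relayed} otherwise.
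\end{definition}

Every $b\in L_k$ has $p_k\in R_b$. So (C3) implies that the paths $L_k$ are disjoint.

\begin{lemma}\label{lem:chain}
Every $p\in\Lambda_n$ is the last measurement of a chain $p_0,\dots,p_n$ with $p_k\in\Lambda_k$. For measurements lying in consecutive layers, (C3) follows from (C1) and (C2).
\end{lemma}

\noindent\textbf{Proof.}
Let $p_k\in\Lambda_k$ with $k\ge1$. There is a DM $r_k$ that misses some $p_{k-1}\in G^{k-1}$ and has $p_k\in R_{r_k}$. Any DM $b$ with $p_k\in R_b$ observes all of $G^{k-2}$, since otherwise $p_k\in G^{k-1}$. In particular $p_{k-1}\in\Lambda_{k-1}$. A shortest path from an observer of $p_k$ to $r_k$ satisfies (C1). Continuing downwards gives the chain.

The observation just made also gives the first half of (C3). For the second half, (C2) gives $R_b\subseteq R_{r_k}\subseteq G^k$ for $b\in L_k$. \qed

\medskip\noindent\textbf{A coordination test on a chain.}
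Let the measurement $p_k$ display a symbol $\pi_k\in\{*,0,1\}$. For $k\ge1$, each member of $L_k$ outputs a \emph{message bit}, and $r_k$ also outputs an \emph{answer bit} $v_k$. These are the \emph{bits of level $k$}. Let $m_k$ be the message bit of $r_k$, and define
\[
h_k=*\ \text{ if }\pi_k=*,\qquad h_k=\pi_k\oplus m_k\ \text{ otherwise}.
\]
The symbol $h_0$ will be specified separately. The rules at level $k$ are:
\begin{itemize}
\item[(R1)] All message bits of level $k$ equal $m_k$, and $m_k=0$ if $\pi_k=*$. Moreover, $v_k=0$ if $m_k=0$, and $v_k=h_k$ if $m_k=1$.
\item[(R2)] $h_k=h_{k-1}$ unless one of them is $*$.
\end{itemize}

If the members of $L_k$ know a bit $w$, they can \emph{play convention $w$}. The first member sends $1$ exactly when $\pi_k=1-w$, the others copy the message, and $r_k$ answers $v_k=m_kw$. Then (R1) holds and $h_k\in\{*,w\}$. When $\pi_k=*$, both conventions produce only zeros. The next lemma shows that the convention must nevertheless be passed from level to level.

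\begin{lemma}\label{lem:force}
Fix $w\in\{0,1\}$ and $n\ge0$. Let $(\pi_0,\dots,\pi_n)$ range over $\Omega_w=\{*,w\}\times\{*,0,1\}^n$, with everything else in the measurements fixed, and put $h_0=\pi_0$. Suppose that a policy obeys (R1) and (R2) at levels $1,\dots,n$ throughout $\Omega_w$. Suppose also that, apart from the bits of these levels, the actions observed by $r_1,\dots,r_n$ are constant on $\Omega_w$.
\begin{itemize}
\item[(a)] Let $0\le k\le n$. If $\pi_k=w$ and the other symbols are $*$, then all bits of levels $1,\dots,n$ vanish, and $h_k=w$.
\item[(b)] Let $1\le k\le n$. If $\pi_{k-1}=w$, $\pi_k\ne*$ and the other symbols are $*$, then $h_k=w$, and the bits of the other levels among $1,\dots,n$ vanish.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
By (R1), the bits of a level with symbol $*$ vanish. This proves (a) for $k=0$.

Assume (a) for $k-1$. Changing $\pi_k$ does not affect level $k-1$: this is trivial for $k=1$ and follows from (C3) otherwise. So $h_{k-1}=w$ in the situation of (b), and (b) for $k$ follows from (R2).

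To prove (a) for $k$, write $[\alpha,\alpha']$ for the scenario with $(\pi_{k-1},\pi_k)=(\alpha,\alpha')$ and all other symbols $*$. It suffices to show that $m_k=0$ in $[*,w]$.

Suppose that level $k$ is direct. In $[w,w]$, part (b) gives $h_k=w$, so $m_k=0$. The DM $r_k$ has the same data in $[w,w]$ and $[*,w]$, because it misses $p_{k-1}$ and the bits of the other levels vanish in both. Hence $m_k=0$ in $[*,w]$.

Suppose that level $k$ is relayed, and that $m_k=1$ in $[*,w]$. Then $v_k=h_k=1-w$ there. In $[w,1-w]$, part (b) gives $h_k=w$, so $m_k=1$ and $v_k=w$. But $r_k$ misses both $p_{k-1}$ and $p_k$, and it observes the same actions in the two scenarios. This is a contradiction. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}(ii).}

\step{Step 1: Selecting the DMs.}
For $k\ge-1$ put
\[
B^k=\{b:G^k\not\subseteq M_b\},\qquad E^k=\D_{<s}\cup B^k\cup\bigcup_{b\in B^k}A_b .
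\]
These sets increase to $B_s$ and $E_s$. We have $E^{-1}=\D_{<s}\subseteq A_a$, whereas $E_s\not\subseteq A_a$. Let $n\ge0$ be least with $E^n\not\subseteq A_a$. Choose $e\in E^n\setminus A_a$, taking $e=a$ if $a\in E^n$. Then
\begin{equation}\label{eq:choice}
a,e\notin E^{n-1},\qquad\text{and}\qquad a\notin E^n\ \text{ if }a\ne e .
\end{equation}
There are two cases.
\begin{itemize}
\item[] \emph{Case 1:} $e\in B^n$. Put $d=e$.
\item[] \emph{Case 2:} $e\notin B^n$. Choose $d\in B^n$ with $e\in A_d$. Then $d\ne e$, and $d\ne a$ because $e\notin A_a$.
\end{itemize}
In both cases $d\notin B^{n-1}$, since $e\notin E^{n-1}$. So $d$ misses some $p_n\in\Lambda_n$. Take a chain ending at $p_n$, as in Lemma \ref{lem:chain}.

The measurement $p_0$ is taken before $s$, and $p_1,\dots,p_n$ are not. The DMs $a,e,d$ and the members of the paths all act at time $s$ or later. Let $T$ be the last time at which one of them acts. Since $r_k\in B^{k-1}$, we have $A_{r_k}\subseteq E^{n-1}$. By \eqref{eq:choice},
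\begin{equation}\label{eq:unseen}
\text{no $r_k$ observes $u_a$ or $u_e$.}
\end{equation}

\step{Step 2: The model.}
Let $w\in\{0,1\}$ and $\pi_0,\dots,\pi_n\in\{*,0,1\}$ be independent and uniform. Let $\eta=0$ in Case 1, and let $\eta$ be a further independent uniform bit in Case 2. A \emph{scenario} is a value of these variables.

Every measurement taken before $s$ displays $w$. In addition, $p_k$ displays $\pi_k$, and $p_n$ displays $\eta$. Nothing else is displayed. Put $h_0=w$ if $\pi_0\ne*$, and $h_0=*$ otherwise.

Each action consists of three bits: a message bit, an answer bit, and an extra bit $z$. We impose (R1) and (R2) at levels $1,\dots,n$, together with:
\begin{itemize}
\item[(R3)] $z_a=z_e$. If $h_n\ne*$, then $z_e=h_n\oplus\eta$. In Case 2, also $z_d=\eta$.
\item[(R4)] All other action bits up to time $T$ are zero.
\end{itemize}

The scenario is drawn in the initial state. Up to time $T$, the state records the time, the scenario and all past actions, with one exception: in the transition to time $s$, the entry $w$ is overwritten by $h_0$. The sensors from time $s$ on do not use $w$, and the rules use it only through $h_0$. So the measurements are functions of the state, and the rules can be checked from $(x_T,\bu_T)$.

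The cost $c$ is $1$ at time $T$ if a rule is broken, and $0$ otherwise. After time $T$ the plant stays in an absorbing state. Since time is part of the state, this is a finite discounted model with time-invariant kernels.

\step{Step 3: Cost zero is attainable.}
By hypothesis, every DM from time $s$ on knows $w$. Let all levels play convention $w$, and let $a$ and $e$ output $z=w\oplus\eta$. In Case 2 both observe $\eta$, because $e\notin B^n$ and, by \eqref{eq:choice}, $a\notin B^n$. In that case let $d$ output $z_e\oplus w$. Set all other bits to zero. No rule is ever broken.

\step{Step 4: The DM $a$ must know $w$.}
Consider any policy that breaks no rule in any scenario. Fix $w$ and $\eta$. On $\Omega_w$ we have $h_0=\pi_0$. By \eqref{eq:unseen}, (R3) and (R4), the hypotheses of Lemma \ref{lem:force} hold.

Let $\omega(w,\eta)$ be the scenario with $\pi_n=w$ and all other symbols $*$. There all message and answer bits vanish and $h_n=w$. Hence $z_a=z_e=w\oplus\eta$.

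Let $\omega_*(w)$ be the scenario with $\eta=0$ and all symbols $*$. All message and answer bits vanish there too. We claim that $z_e=w$ in $\omega_*(w)$.

In Case 1, $e$ misses $p_n$. It does not observe $u_a$: either $a=e$, or $a\notin E^n\supseteq A_e$. So $e$ has the same data in $\omega_*(w)$ and $\omega(w,0)$, and the claim follows.

In Case 2, suppose that $z_e=1-w$ in $\omega_*(w)$. Then $z_e$ and $z_a$ have the same values as in $\omega(w,1)$. The DM $d$ misses $p_n$, which is the only measurement on which these two scenarios differ. So $d$ has the same data in both. Yet (R3) requires $z_d=0$ in one and $z_d=1$ in the other. This proves the claim.

It follows that $z_a=w$ in $\omega_*(w)$.

\step{Step 5: The separated data do not contain $w$.}
Compare $\omega_*(0)$ and $\omega_*(1)$. The measurements from time $s$ on agree. The actions up to time $T$ agree except for $u_a$ and $u_e$, and $a$ observes neither. So $I_a^{\ge s}$ is the same in both.

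Given $H_s$, in either scenario, the state $x_s$ has $h_0=\pi_0=*$ and zero past actions. If $n=0$ it also has $\eta=0$. Its remaining entries have their prior law. So $Z_s$ is the same in both.

A policy separated at $(a,s)$ therefore gives the same $u_a$ in the two scenarios. By Step 4, it breaks a rule in some scenario. Its cost is at least $\beta^T/(4\cdot3^{n+1})$. \qed

\begin{remark}
The last bound is uniform over policies. It therefore persists if the agents may use private or common randomness that is independent of the plant.
\end{remark}

\section{Separation in Networks and in Periodic Patterns}

\subsection{Witsenhausen's question for networks with local sensors}

\begin{assumption}\label{as:local}
There are $N\ge2$ agents, and:
\begin{itemize}
\item[(i)] at time $t$, agent $i$ observes $y^i_t$ but not $y^j_t$ for $j\ne i$;
\item[(ii)] the sets $M_{(i,t)}$ and $A_{(i,t)}$ increase with $t$;
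\item[(iii)] an agent that observes $y^j_r$ at a time $t>r$ also observes $u^j_r$.
\end{itemize}
\end{assumption}

Let $\kappa(t)$ be the largest $s$ such that all agents observe $H_s$ at time $t$. We call $H_{\kappa(t)}$ the \emph{common past}. We call $s$ a \emph{synchronization time} if $\kappa(s)=s$; in particular, $0$ is one. The form conjectured by Witsenhausen is
\begin{equation}\label{eq:witform}
u^i_t=\varphi^i_t\big(Z_{\kappa(t)},\,I_{(i,t)}^{\ge\kappa(t)}\big)\qquad\text{for all }i,t .
\end{equation}

\begin{theorem}\label{thm:wit}
Under Assumption \ref{as:local}, $\sigma(i,t)$ is the last synchronization time not exceeding $t$. Consequently, the following are equivalent.
\begin{itemize}
\item[(a)] In every model, restricting to policies of the form \eqref{eq:witform} leaves the infimum of the cost unchanged.
\item[(b)] The same holds in every finite discounted model.
\item[(c)] For every $t\ge1$, either $\kappa(t)=\kappa(t-1)$ or $\kappa(t)=t$.
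\end{itemize}
\end{theorem}

\noindent\textbf{Proof.}
Let $G$ be finite, nonempty and closed, and let $(j,T)$ be an element of $G$ with the largest time. Every other DM $b\in\D_{\le T}$ misses $(j,T)$, so $b\in R_b\subseteq G$. Thus $G=\D_{\le T}$. Every later DM $b$ has $b\in R_b\setminus G$, and so observes all measurements in $G$. By (iii), $T+1$ is a synchronization time.

Conversely, if $s$ is a synchronization time, then $\D_{<s}$ is closed by (ii). Also $E_s=\D_{<s}\subseteq A_a$ for all $a\in\D_{\ge s}$. This gives the lower bound on $\sigma$.

For the upper bound, let $s=\sigma(a)$. The set $G_s\subseteq M_a$ is finite and closed. So $G_s=\D_{<s'}$ for a synchronization time $s'\ge s$. By (i), $s'\le t(a)$. This proves the formula for $\sigma$.

In particular $\sigma(i,t)\le\kappa(t)$, and equality holds for all $t$ exactly when (c) holds. Theorem \ref{thm:main}(i) now gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. The agents recall their first measurements, so Theorem \ref{thm:main}(ii) gives (b)$\Rightarrow$(c). \qed

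\subsection{A dichotomy for periodic patterns}

When \eqref{eq:witform} fails, one may try an older predictor together with a longer window of data, or a different estimator. We now decide when this can help.

\begin{assumption}\label{as:per}
There are integers $K,D\ge1$ such that, with $\theta(i,t)=(i,t+K)$:
\begin{itemize}
\item[(i)] $\D_{\le t(a)-D}\subseteq M_a\cap A_a$ for every DM $a$;
\item[(ii)] for all $a,b\in\D$, we have $b\in M_a$ if and only if $\theta b\in M_{\theta a}$, and $b\in A_a$ if and only if $\theta b\in A_{\theta a}$.
\end{itemize}
\end{assumption}

For $\ell\ge D$, a policy is \emph{separated with lag $\ell$} if it is separated at $(a,t(a)-\ell)$ whenever $t(a)\ge\ell$.

\begin{theorem}\label{thm:dich}
Suppose that Assumption \ref{as:per} holds.
\begin{itemize}
\item[(A)] If $G_D$ is finite, there is a lag $\ell$ such that, in every model, each policy is matched or improved under \eqref{eq:cost} by one that is separated with lag $\ell$.
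\item[(B)] If $G_D$ is infinite, there are a plant with finite spaces and noiseless sensors, and a function $c:\mathbb{X}\to\{0,1\}$, with the following properties.
\begin{itemize}
\item[(a)] Under some policy, $c(x_t)=0$ for all $t$.
\item[(b)] Under every policy that is separated with some lag, almost surely $c(x_t)=1$ for all large $t$.
\item[(c)] Let $\ell\ge D$, and let $\widehat Z_t$ be any function of $H_t$, for each $t$. Suppose that for every finite horizon and all bounded time-dependent costs on this plant, some optimal policy has the form
\[
u_a=\varphi_a\big(\widehat Z_{t(a)-\ell},\,I_a^{\ge t(a)-\ell}\big),\qquad t(a)\ge\ell .
\]
Then, for some $\varepsilon>0$, $\widehat Z_t$ takes at least $2^{\varepsilon t}$ values for infinitely many $t$.
\end{itemize}
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.} See the Appendix.

\subsection{Examples}

\begin{example}[Perturbations of periodic sharing]
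Let $N\ge2$. Under $K$-step periodic sharing, the synchronization times are the multiples of $K$, and Theorem \ref{thm:wit} recovers the separation results of \cite{Ooi,MZY}. Now let each shared block arrive one step later. Alternatively, let the agents broadcast their past data in a fixed rotation, one agent at a time. In both cases $0$ is the only synchronization time. So $\sigma\equiv0$, there is no finite nonempty closed set, and alternative (B) holds. The same is true of $n$-step delayed sharing for every $n\ge2$.
\end{example}

\begin{example}[Two agents with unequal delays]
Let two agents observe and recall their own data. Agent $i$ receives the other agent's measurements with delay $d_i\ge0$, and its actions with delay $\max(d_i,1)$. Here $R_a=M_a$ for all $a$. A finite closed set has the form
\[
\{(1,t):t\le p\}\cup\{(2,t):t\le q\}.
\]
For large $p$ and $q$, such a set is closed exactly when $|p-q-d_1|\le1$ and $|q-p-d_2|\le1$. Hence (A) holds if and only if the round trip delay satisfies $d_1+d_2\le2$.
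\end{example}

\begin{example}[A remote controller]
Let Agent 1 observe all measurements without delay, and let Agent 2 receive all measurements with delay $n\ge2$. Both observe all past actions, so Agent 1 can signal to Agent 2.

For $n=2$ and $s\ge1$, the set $\D_{<s}$ is closed and $E_s=\D_{<s}\cup\{(2,s)\}$. Thus $\sigma(i,t)=t-1$ for $t\ge1$. Separation holds despite the signaling and the two-step delay. Agent 1 can compute $Z_t$, but in general it cannot replace $H_t$ by it.

For $n\ge3$, let $G$ be finite and nonempty, with last time $T$. The DM $(2,T+2)$ misses part of $G$ and can be reached by $\by_{T+1}$. So $G$ is not closed, and (B) holds.
\end{example}

\section{Conclusion}

For agents that recall their first measurements, a DM that observes $H_s$ can replace it by the predictor in all models exactly when it observes the actions of all DMs in $E_s$. When this condition holds, separation requires no regularity of the model. When it fails, the obstruction appears already in finite models. It is an agreement about what the agents would have done, which is recorded neither in the plant nor in the actions that the DM observes. In networks with local sensors, only a complete synchronization removes this obstruction. We have not treated random sharing patterns or plants with prescribed sparsity.

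\section{Appendix}

\subsection{Proof of Theorem \ref{thm:dich}}

\step{Step 1: Closure commutes with the shift.}
Put $\Theta G=\D_{<K}\cup\theta G$. We claim that
\begin{equation}\label{eq:commute}
\Gamma(\Theta G)=\Theta\Gamma(G)\qquad\text{whenever }G\supseteq\D_{<D}.
\end{equation}
By periodicity and induction on time, $R_{\theta b}\setminus\D_{<K}=\theta R_b$. A DM in $\D_{<D}$ adds nothing to $G$, and a DM in $\D_{<D+K}$ adds nothing to $\Theta G$. If $t(b)\ge D$, then $\theta b$ observes all of $\D_{<K}$. So $\theta b$ misses part of $\Theta G$ if and only if $b$ misses part of $G$. This proves \eqref{eq:commute}.

\step{Step 2: Proof of (A).}
Suppose that $G_D\subseteq\D_{<T}$. Given $s$, put $j=\lceil s/K\rceil$. By \eqref{eq:commute}, the set $\Theta^jG_D$ is closed, and it contains $\D_{<s}$. So $G_s\subseteq\D_{<s+K+T}$. The bound on the delays gives $E_s\subseteq\D_{<s+K+T+D}$. Hence $E_s\subseteq A_a$ whenever $t(a)\ge s+K+T+2D$. Apply Theorem \ref{thm:main}(i), with $\ell=K+T+2D$.

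\step{Step 3: A periodic infinite chain.}
From now on $G_D$ is infinite. Form the sets $G^k$ with $s=D$. Each is finite because the delays are bounded, so the sequence is strictly increasing.

Let $T_k$ be the last time in $G^k$. Then $\D_{\le T_k-D}\subseteq G^k$. This is clear for $k=0$, and is inherited if $T_k=T_{k-1}$. If $T_k>T_{k-1}$, then $G^k\supseteq R_b\supseteq M_b$ for some $b$ with $t(b)\ge T_k$, and the inclusion follows from Assumption \ref{as:per}(i).

Thus $G^k$ is determined by $T_k$ and its elements in the last $D$ time steps. Up to shifts by multiples of $K$, there are finitely many possibilities. Hence $G^{k_0+\nu}=\Theta^qG^{k_0}$ for some $k_0\ge0$ and $\nu,q\ge1$. By \eqref{eq:commute},
\[
\Lambda_{k+\nu}=\theta^q\Lambda_k\qquad\text{for all }k>k_0 .
\]

Take a long chain from Lemma \ref{lem:chain}. The measurements $\theta^{-jq}p_{k_0+1+j\nu}$ all lie in the finite set $\Lambda_{k_0+1}$, so two of them coincide. This gives $k_1>k_0$ and $j\ge1$ with $p_{k_1+j\nu}=\theta^{jq}p_{k_1}$. Repeat the levels $k_1+1,\dots,k_1+j\nu$ indefinitely, by applying powers of $\theta^{jq}$. Conditions (C1) and (C2) are preserved, and the measurements remain in consecutive layers. By Lemma \ref{lem:chain}, (C3) holds too.

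Discard the levels below $k_1$ and renumber from $0$. We obtain a periodic infinite chain. For some $\lambda,C>0$, the times of $p_k$ and of all members of $L_k$ lie within $C$ of $\lambda k$.

\step{Step 4: The plant, and proof of (B)(a).}
Let $p_k$ display a pair $(\pi_k,w_k)$. The pairs are independent and uniform on $\{*,0,1\}^2$, and all other measurements are blank. Each action consists of a message bit and an answer bit. We impose (R1) at all levels $k\ge2$, and require all other bits to be zero. In place of (R2) we impose, for $k\ge2$:
\begin{itemize}
\item[(R2$'$)] If $w_{k-2}\ne*$, then $h_k\in\{*,w_{k-2}\}$. If $w_{k-2}=*$ and $k\ge3$, then (R2) holds at level $k$.
\end{itemize}

Each rule involves data from a time interval of length at most some integer $C'$. The state $x_t$ consists of a finite counter for the eventually periodic schedule, the data $\by_{[t-C',t]}$ and $\bu_{[t-C',t-1]}$, and a failure bit $f_t$. Each rule is checked in the transition following the last time that it involves. If it is broken, the failure bit becomes $1$ and stays there. Put $c(x_t)=f_t$.

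The new entry $\by_t$ is independent of the past, and the rest of $x_t$ is a function of $H_t$. Therefore
\begin{equation}\label{eq:window}
Z_t\text{ is determined by }t,\ f_t,\ \by_{[t-C',t-1]}\text{ and }\bu_{[t-C',t-1]}.
\end{equation}

Let level $k$ play the convention given by the last symbol other than $*$ among $w_0,\dots,w_{k-2}$, or convention $0$ if there is none. By (C3), its members know this convention. No rule is broken, which proves (a).

\step{Step 5: Proof of (B)(b).}
Fix a policy that is separated with lag $\ell$. Choose $n\ge1$ so large that
\[
t(p_{k-2})<t(r_{k+n})-\ell-C'\qquad\text{for all }k\ge4 .
\]
Put $t_k=\lceil\lambda(k+n)+C\rceil+1$.

Fix $k\ge4$ and any values of the pairs with indices at most $k-3$. For $w\in\{0,1\}$, consider the continuations in which $w_{k-2}=w$, $(\pi_k,\dots,\pi_{k+n})\in\Omega_w$, and every other symbol with index at least $k-2$ is $*$. We claim that $f_{t_k}=1$ in at least one of them.

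Suppose not. For each $w$, apply Lemma \ref{lem:force} to the levels $k,\dots,k+n$, with level $k$ in the role of level $0$. Its hypotheses hold for the following reasons. By (R2$'$), $h_k=\pi_k$, the bits of level $k$ vanish, and (R2) holds at levels $k+1,\dots,k+n$. The bits of levels $k-2$ and $k-1$ vanish by (R1). By (C3), the bits of lower levels are the same in all the continuations, and $r_{k+1},\dots,r_{k+n}$ observe no action of a level above $k+n$. All remaining bits before time $t_k$ are zero.

Let $r=r_{k+n}$. For each $w$, take $\pi_{k+n-1}=w$. Take $\pi_{k+n}=0$ if level $k+n$ is direct, and $\pi_{k+n}=1-w$ if it is relayed. Set the other symbols among $\pi_k,\dots,\pi_{k+n}$ to $*$. Lemma \ref{lem:force}(b) gives $h_{k+n}=w$. In the direct case, $m_{k+n}=w$. In the relayed case, $m_{k+n}=1$ and $v_{k+n}=w$. So $u_r$ differs between $w=0$ and $w=1$.

However, the data of $r$ in these two scenarios differ only in $w_{k-2}$. By \eqref{eq:window} and the choice of $n$, the pair $(Z_{t(r)-\ell},I_r^{\ge t(r)-\ell})$ is the same in both. This contradiction proves the claim.

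There is an $n'$, independent of $k$, such that $f_{t_k}$ is determined by the pairs with indices at most $k+n'$. Conditionally on the pairs with indices at most $k-3$, the event $f_{t_k}=1$ therefore has probability at least $9^{-(n'+3)}$. Applying this along an arithmetic progression of values of $k$, with difference $n'+3$, shows that failure occurs almost surely.

\step{Step 6: Proof of (B)(c).}
There is a constant $n_0\ge2$ such that, for all large $j$, the measurements $p_0,\dots,p_{j-n_0-1}$ are taken before time $t(r_j)-\ell$. For a word $\omega\in\{0,1\}^{j-n_0}$, define data $I(\omega)$ for $r_j$ as follows.
\begin{itemize}
\item The symbols $(w_0,\dots,w_{j-n_0-1})$ equal $\omega$.
\item All other observed symbols are $*$, except that $\pi_j=0$ if level $j$ is direct.
\item All observed action bits are zero, except that the message bits of level $j$ are $1$.
\end{itemize}
The part of $I(\omega)$ from time $t(r_j)-\ell$ on does not depend on $\omega$.

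Let $\omega$ and $\omega'$ differ at index $k-2$, so that $2\le k<j$. Over a horizon that includes the levels up to $j$, let the cost count violations of the following rules: (R1) at levels $k,\dots,j$; (R2) at levels $k+1,\dots,j$; $h_k\in\{*,w_{k-2}\}$ if $w_{k-2}\ne*$; and all other bits are zero. This is a sum of bounded functions $c_t(x_t,\bu_t)$.

Cost zero is attained when the levels $k,\dots,j$ play convention $w_{k-2}$, or convention $0$ if that symbol is $*$. So an optimal policy never breaks these rules. Apply Lemma \ref{lem:force} once with the word $\omega$ fixed and once with $\omega'$ fixed, and use the final scenarios of Step 5. The data of $r_j$ in these scenarios are $I(\omega)$ and $I(\omega')$, and its actions differ.

Hence $\widehat Z_{t(r_j)-\ell}$ distinguishes the histories contained in $I(\omega)$ and $I(\omega')$. Neither these histories nor $\widehat Z$ depend on the chosen cost. So $\widehat Z_{t(r_j)-\ell}$ takes at least $2^{j-n_0}$ values. Since $|t(r_j)-\lambda j|\le C$, this proves (c). \qed

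\subsection{Noisy sensors}

For a fixed lag $\ell$ and discount factor $\beta$, a positive loss in case (B) does not require noiseless sensors. Remove the failure bit from the plant above, and charge a unit cost at each time when a rule is found broken. Step 5 gives a $\delta>0$ such that every policy using only the current data and those of the last $\ell+C'$ steps has discounted cost at least $\delta$.

Now let each sensor, independently with probability $\epsilon$, output a uniform symbol in place of the true one. The state continues to record the true symbols. These are independent, so the predictor still depends only on the time and the last $C'$ measurements and actions. Policies separated with lag $\ell$ are therefore of the kind just described. By coupling, the noise changes the cost of any policy by at most $N\epsilon/(1-\beta)^2$. The loss remains positive when $2N\epsilon<\delta(1-\beta)^2$.

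\end{document}
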